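# Exact Asymptotics and Noise Variance Collapse for Multiple Response Sparse Bayesian Learning on Random Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multiple response sparse Bayesian learning (M-SBL) fits one variance to each of $M$ basis vectors by minimizing a nonconvex cost, and it can fit the noise variance in the same way. We study the outcome when the basis vectors are independent and uniform on the sphere in $\mathbb R^N$. Suppose that the sources are independent and Gaussian, that their variances have a bounded sum of squares, and that $M$ and the number of responses $L$ are proportional to $N^2$. On one side of an explicit boundary, the cost then has exactly one stationary point, and we find the limiting distribution of its hyperparameters. On the other side, the stationary points fill a polytope with dimension of order $N^2$. In the first phase the learned noise variance is always inconsistent. If $o(N^2)$ sources are active and $\lim M/N^2<1$, its ratio to the true value is asymptotically $(1-\sqrt{L_c/L})_+$, where $L_c=M^2/[\pi(N^2-M)]$. The same expression is an upper bound when $M\log N=o(N^2)$ and $(M/N)\log^7N\le L\le N^2$, with at most $M/L$ Gaussian sources of bounded variance. Finally, if $L<N$ and $L$ is below a constant multiple of $M/N$, then for all data, no stationary point has positive noise variance.**

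***Index Terms*—Empirical Bayes, multiple response models, noise variance estimation, phase transitions, sparse Bayesian learning, universality.**

## I. Introduction

Consider $L$ responses generated by

$$T=\Phi W+\mathcal E, \tag{1}$$

where $\Phi=[\phi_1,\dots,\phi_M]\in\mathbb R^{N\times M}$ is an overcomplete dictionary, $W$ holds unknown weights, and $\mathcal E$ is noise. The M-SBL method of Wipf and Rao [1], which extends [2], gives row $i$ of $W$ a Gaussian prior with variance $\gamma_i$. It selects $\gamma\ge0$ by minimizing

$$\mathcal L=\log|\Sigma|+\operatorname{tr}(\Sigma^{-1}S),\qquad \Sigma=\sigma^2I+\Phi\operatorname{diag}(\gamma)\Phi^T,\qquad S=TT^T/L. \tag{2}$$

Two questions are left open in [1]. First, its analysis of noisy data is confined to orthonormal dictionaries, where (2) is unimodal and has an explicit minimizer. What replaces this picture when $\Phi$ is overcomplete? Second, Section III-C of [1] warns that learning $\sigma^2$ from (2) can fail badly, because basis vectors can imitate noise. When does this happen, and by how much? We address both questions for the spherical ensemble used in the experiments of [1].

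### A. Problem Statement

Throughout, the $\phi_i$ are independent and uniform on the unit sphere. The cost is defined where $\Sigma\succ0$. Write $K=\Sigma^{-1}$, and let $Q=K-KSK$ be the gradient of $\mathcal L$ in $\Sigma$.

The noise variance is either *fixed* or *learned* over $\sigma^2\ge0$. A point is *stationary* if $\phi_i^TQ\phi_i\ge0$ for all $i$, with equality when $\gamma_i>0$. In the learned case we also require $\operatorname{tr}Q\ge0$, with equality when $\sigma^2>0$. Equivalently,

$$\langle Q,\Sigma'-\Sigma\rangle\ge0\quad\text{for every }\Sigma'\text{ in the model.} \tag{3}$$

Every local minimum is stationary.

Except in Theorem 3, the data follow the *Gaussian source model*. Given $\Phi$, the columns of $T$ are independent $\mathcal N(0,\Sigma_0)$, where $\Sigma_0=\sigma_0^2I+\Phi\operatorname{diag}(\gamma_0)\Phi^T$. Here $\sigma_0^2>0$ is a constant and $\gamma_0\ge0$ is deterministic.

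We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. "Whp" means with probability tending to one as $N\to\infty$. Random $o(1)$ terms vanish in probability, uniformly over stationary points. Constants $C,c>0$ do not depend on $N$.

### B. Summary

Section II reviews earlier work. Section III states the results. The main one, Theorem 1, describes all stationary points when $M$ and $L$ are of order $N^2$, and it allows the number of active sources to be of that order too. It yields a closed-form law for the noise estimate, which can vanish even when $\sigma^2$ is identifiable. Theorems 2 and 3 establish collapse with far fewer responses. Section IV and the Appendix contain the longer proofs.

## II. Existing Results

Without noise, Theorem 1 of [1] gives a unique stable fixed point for fewer than $\operatorname{spark}(\Phi)-1$ orthogonal sources. Recovery of more sources than sensors is studied in [3]. Khanna and Murthy [4] give sufficient conditions for a constrained form of (2) to recover supports of size up to order $N^2$. Fengler *et al.* [5] prove scaling laws for nonnegative least squares and for a combinatorial restriction of (2). Chen *et al.* [6] characterize the global minimizer as $L\to\infty$ with $\Phi$ fixed and $\sigma^2$ known. See also [7] for a recent large-system study of SBL.

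The downward bias of the noise update is familiar in array processing, where other estimators are substituted [8], [9]. We know of no earlier formula for this bias. Nor do we know of an exact description of the stationary points of (2) when $N$, $M$, and $L$ grow together.

Our proofs borrow several ideas.

- Exact asymptotics for convex regression with Gaussian designs follow from Gordon's inequality [10], [11], and (5) below has the form found in that theory [12].
- Replacing features by Gaussians along delocalized directions follows [13], [14]. Splitting a test matrix into a low-rank part and a diffuse part is used in work on ellipsoid fitting [15]; see also [16].
- Convexity of (2) on $\Sigma\prec2S$ is exploited in [17].
- Theorem 3 uses the small-ball method [18], much as in low-rank recovery [19].

## III. Behavior of M-SBL

### A. Exact Asymptotics

Assume that

$$\frac M{N^2}\to\alpha\in(0,\infty),\qquad \frac L{N^2}\to\beta\in(0,\infty),\qquad \|\gamma_0\|\le C, \tag{4}$$

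and that the empirical distribution of $N\gamma_{0i}$ converges weakly to the law of a variable $\Theta$. This allows order $N^2$ weak sources together with a bounded number at constant signal-to-noise ratio. Put $v=\sigma_0^2+\alpha\mathrm E\Theta$, the limiting power per sensor.

Let $G\sim\mathcal N(0,1)$ be independent of $\Theta$. Consider the following system, with $\tau>0$:

$$\vartheta=(\Theta+\tau G-b)_+,\qquad \tau^2=\frac{2v^2}{\beta}+2\alpha\mathrm E(\vartheta-\Theta)^2,\qquad s=v-\alpha\mathrm E\vartheta. \tag{5}$$

In the learned case we impose $b\ge0$, $s\ge0$, and $bs=0$. In the fixed case $b$ is unrestricted and $s\in[0,v)$ is prescribed. The value at which $\sigma^2$ is held may then depend on the data, provided that it tends to $s$ in probability.

*Theorem 1:* Under these assumptions, (5) has a unique solution in either case. Let $\delta=2\alpha\operatorname{Prob}(\vartheta>0)$.

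(a) If $\delta<1$, then whp $\mathcal L$ has exactly one stationary point $(\hat\gamma,\hat\sigma^2)$, its global minimizer. The empirical distribution of $(N\gamma_{0i},N\hat\gamma_i)$ converges in probability, in the Wasserstein-1 metric, to the law of $(\Theta,\vartheta)$. Also $\hat\sigma^2\to s$ in probability. If $\sigma^2$ is learned and $b>0$, then $\hat\sigma^2=0$ whp.

(b) If $\delta>1$, then whp the stationary points are exactly the feasible solutions of $\Sigma=S$. They form a polytope of dimension at least $M-N(N+1)/2\ge cN^2$.

*Proof:* See Sections IV-A to IV-D. ■

The number $\delta$ compares the count of hyperparameters kept by the scalar rule with $N^2/2$, the approximate dimension of the space of covariances. When $\delta<1$, M-SBL behaves as if it observed each source variance in Gaussian noise and applied a soft threshold. Varying $s$ gives the exact effect of tuning $\sigma^2$ by hand.

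### B. Noise Variance Estimation

In the learned case, either $s=0$, or $b=0$ and

$$s=\sigma_0^2-\alpha\mathrm E(-\Theta-\tau G)_+ .$$

So the noise variance is strictly underestimated throughout phase (a). For sparse signals the limit is explicit.

*Corollary 1:* Assume (4) with $\alpha<1$, and let $\gamma_0$ have $o(N^2)$ nonzero entries. If $\sigma^2$ is learned, then whp the stationary point is unique, and

$$\frac{\hat\sigma^2}{\sigma_0^2}=\Big(1-\sqrt{L_c/L}\Big)_++o(1),\qquad L_c=\frac{M^2}{\pi(N^2-M)}. \tag{6}$$

If $\lim L/L_c<1$, then $\hat\sigma^2=0$ whp.

*Proof:* Here $\Theta=0$, $v=\sigma_0^2$, and $\delta\le\alpha<1$. Setting $b=0$ in (5) gives $\tau^2=2v^2/[\beta(1-\alpha)]$ and

$$s=v-\frac{\alpha\tau}{\sqrt{2\pi}}=v\Big(1-\frac{\alpha}{\sqrt{\pi\beta(1-\alpha)}}\Big).$$

If this is nonnegative, it is the solution. Otherwise the solution has $b>0$ and $s=0$. ■

When $M<N(N+1)/2$, the matrices $I,\phi_1\phi_1^T,\dots,\phi_M\phi_M^T$ are almost surely linearly independent. Every parameter is then identifiable, yet the estimate still collapses below $L_c$.

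The orthonormal formula [1, eq. (25)] suggests the reason. It gives an irrelevant column a variance of about $\sigma_0^2/\sqrt{\pi L}$ on average. Then $M$ such columns use up the whole noise power $N\sigma_0^2$ when $L\approx(M/N)^2/\pi$. The factor $(1-M/N^2)^{-1}$ in $L_c$ accounts for interference among the columns.

### C. Fewer Responses

The upper half of (6) persists for smaller dictionaries, where $L$ may be far below $N$.

*Theorem 2:* Let $M\ge N$, $M\log N=o(N^2)$, and $(M/N)\log^7N\le L\le N^2$. In the Gaussian source model, let $\gamma_0$ have at most $M/L$ nonzero entries, each at most $C$. If $\sigma^2$ is learned, then for each $\epsilon>0$, whp every stationary point satisfies

$$\frac{\sigma^2}{\sigma_0^2}\le\Big(1-\frac{M}{N\sqrt{\pi L}}\Big)_++\epsilon .$$

*Proof:* See Section IV-E. ■

With fewer responses still, no assumption on the data is needed.

*Theorem 3:* There are absolute constants $C,c>0$ such that, if $L<N$ and $M\ge CLN$, the following holds with probability at least $1-e^{-cM}$ over $\Phi$. For every $T\in\mathbb R^{N\times L}$, the function $\sigma^2\mapsto\min_\gamma\mathcal L$ is strictly increasing on $(0,\infty)$, and no stationary point of the learned problem has $\sigma^2>0$.

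*Proof:* Write $\phi_i=g_i/\|g_i\|$ with $g_i$ standard Gaussian, and let $\chi(x)=\min(x_+,1)$. Consider symmetric $R$ with $\|R\|_F=1$, $\operatorname{tr}R\ge0$, and $\|R\|_*\le2\sqrt L$. The centered variable $g_i^TRg_i-\operatorname{tr}R$ has variance 2 and bounded fourth moment. Hence $\mathrm E\chi(g_i^TRg_i)\ge c_1$ for an absolute $c_1>0$.

By symmetrization and contraction, the expected largest deviation of $M^{-1}\sum_i\chi(g_i^TRg_i)$ from its mean is at most

$$\frac{8\sqrt L}{M}\,\mathrm E\Big\|\sum_i\pm g_ig_i^T\Big\|\le C_1\sqrt{LN/M},$$

where the signs are independent and uniform. Take $C$ large and apply McDiarmid's inequality. With the stated probability, every such $R$ has $\phi_i^TR\phi_i>0$ for some $i$.

The matrix $-Q=KSK-K$ has at most $L$ positive eigenvalues, and it is nonzero because $L<N$. If $\operatorname{tr}Q\le0$, then $\|Q\|_*\le2\sqrt L\|Q\|_F$, so $R=-Q/\|Q\|_F$ is of the above type. Therefore $\partial\mathcal L/\partial\sigma^2=\operatorname{tr}Q>0$ whenever $\phi_i^TQ\phi_i\ge0$ for all $i$. This proves the second claim.

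For $\sigma^2>0$ the minimum over $\gamma$ is attained and is continuous in $\sigma^2$. We have shown that it can always be lowered by slightly reducing $\sigma^2$, which proves the first claim. ■

The case $L=1$ covers ordinary SBL once the redundancy $M/N$ exceeds an absolute constant.

### D. A Consistent Alternative

The information lost by the likelihood can be recovered by a moment estimator of the kind introduced by Dicker [20].

*Proposition 1:* Under the assumptions of Theorem 1,

$$\tilde\sigma^2=\frac1N\Big[\Big(1+\frac MN\Big)\operatorname{tr}S-\sum_i\phi_i^TS\phi_i\Big]_+\longrightarrow\sigma_0^2\quad\text{in probability.}$$

*Proof:* See Section IV-F. ■

Suppose that $\mathrm E\Theta>0$ and that $\delta<1$ for the fixed case with $s=\sigma_0^2$. By Theorem 1, holding $\sigma^2$ at $\tilde\sigma^2$ then gives the same limiting distribution as knowing the noise level.

## IV. Analysis

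### A. Preliminaries and a Gaussian Comparison

Let $\mathbb S$ be the space of traceless symmetric matrices, and let $A^\circ$ denote the traceless part of $A$. Put $X_i=\phi_i\phi_i^T-I/N$ and $Xu=\sum_iu_iX_i$. Then

$$\Sigma=(\sigma^2+\mathbf 1^T\gamma/N)I+X\gamma .$$

For $M\le CN^2$ and $L\to\infty$, the following facts hold whp. The standard inequalities used here can be found in [21].

**P1.** We have $\max_{i\ne j}|\phi_i^T\phi_j|=o(1)$. Gaussian singular value bounds and a union bound give $\|\Phi_J\|^2\le C[1+|J|\log(eM/|J|)/N]$ for all column sets $J$. So for every unit $w$, the $m$th largest of the numbers $(\phi_i^Tw)^2$ is at most

$$C\big[1/m+\log(eM/m)/N\big]. \tag{7}$$

**P2.** By [22, Cor. 1 and Sec. II-C], $\|u\|/2\le\|Xu\|_F\le2\|u\|$ for all $u$ with at most $cN^2$ nonzero entries. (Append columns if $M<N^2$.) Splitting $u$ into blocks gives, for all $u$,

$$\|Xu\|_F\le C\|u\|,\qquad \|u\|\le C(\|Xu\|_F+\|u\|_1/N).$$

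**P3.** For deterministic $u$ with $\|u\|_\infty\le C/N$, the matrix Bernstein inequality gives $\|Xu\|=o(1)$.

**P4.** The centered Wishart matrix $E=\Sigma_0^{-1/2}S\Sigma_0^{-1/2}-I$ is independent of $\Phi$. It satisfies $\|E\|\le C(N/L+\sqrt{N/L})$ and $\|E^\circ\|_F^2=(1+o(1))N^2/L$. Also $\|E-E^\circ\|_F=o(1)$.

From here through Section IV-D we assume (4). Put $v_N=\operatorname{tr}\Sigma_0/N\to v$, $z=v/\sqrt\beta$, and $Z=-zE^\circ/\|E^\circ\|_F$. Since $\|\Sigma_0-v_NI\|_F\le C$ and $\|E\|=o(1)$,

$$S=v_NI+X\gamma_0-Z+o(1)\quad\text{in Frobenius norm.} \tag{8}$$

The matrix $Z$ is independent of $\Phi$. We may therefore treat it as deterministic, with $\|Z\|_F=z$ and $\|Z\|\to0$.

Let $h_i=\sqrt2\,G_i/N$, with independent standard normal $G_i$. Define

$$\Psi(u)=\sqrt{z^2+\|u\|^2}-h^Tu,\qquad \rho(U)=\mathrm E\inf_{u\in U}\Psi(u),$$

$$|A|_\eta=\max\{\langle R,A\rangle:R\in\mathbb S,\ \|R\|_F=1,\ \|R\|\le\eta\}.$$

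Let $u^{[\kappa]}$ be $u$ with all entries of magnitude above $\kappa/N$ set to zero. Let $R_{>k}$ be $R$ with its $k$ eigenvalues of largest magnitude set to zero.

*Lemma 1:* Fix $\epsilon,\eta,\kappa,a>0$. All sets below are deterministic and may depend on $N$.

(i) Let $B\subset\{\|u\|\le C\}$ and $B'=\{u^{[\kappa']}:u\in B,\ \kappa'\ge\kappa\}$. Then whp

$$\inf_{u\in B}|Z+Xu|_\eta\ge\rho(B')-\epsilon .$$

(ii) Let $U\subset[-\kappa/N,\kappa/N]^M$ be compact and nonempty. For each sufficiently large fixed $k$, whp every $R\in\mathbb S$ with $\|R\|_F\le1$ satisfies

$$\min_{u\in U}\langle R,Z+Xu\rangle\le\rho(U)\|R_{>k}\|_F+\epsilon .$$

(iii) Suppose also that $U$ is convex, that $\limsup\rho(U)<0$, and that for some $\bar u$ it contains all points $\bar u+(a/N)\sum_{j\le M/2}\pm(e_{2j-1}-e_{2j})$. Then whp $Z+XU$ contains a Frobenius ball in $\mathbb S$ of radius $c$ about zero.

*Proof:* See the Appendix. ■

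### B. The Scalar Problem

For each $\tau$, the side conditions in (5) determine $b$, continuously in $\tau$. In the learned case it is the least $b\ge0$ with $\alpha\mathrm E\vartheta\le v$. As $\tau\to\infty$, boundedness of $\mathrm E\vartheta$ forces $b/\tau\to\infty$, so $\mathrm E(\vartheta-\Theta)^2=o(\tau^2)$. The intermediate value theorem now gives a solution.

Any solution satisfies the first-order conditions for minimizing the strictly convex functional

$$\sqrt{z^2+\alpha\mathrm E(\vartheta-\Theta)^2}-\sqrt2\,\alpha\mathrm E[G\vartheta]$$

over square-integrable $\vartheta\ge0$. The constraint is $\alpha\mathrm E\vartheta\le v$ in the learned case and $\alpha\mathrm E\vartheta=v-s$ in the fixed case. Hence the solution is unique.

Set $t=\tau/\sqrt2$ and $\rho_*=t(1-\delta)$, and define

$$s(u)=\sigma_0^2-\mathbf 1^Tu/N,\qquad u_i^G=(N\gamma_{0i}+\tau G_i-b)_+/N-\gamma_{0i}.$$

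The law of large numbers and Gaussian integration by parts give

$$z^2+\|u^G\|^2\to t^2,\qquad h^Tu^G\to t\delta,\qquad \Psi(u^G)\to\rho_*,\qquad s(u^G)\to s .$$

Moreover, $\nabla\Psi(u^G)=(n-b\mathbf 1)/(tN)+o(1)$ in Euclidean norm, where $n\ge0$ is supported on the zeros of $\gamma_0+u^G$. The function $\Psi$ is strongly convex on bounded sets. So, uniformly over $\|u\|\le C$ with $\gamma_0+u\ge0$,

$$\Psi(u)\ge\rho_*+\frac bt\,[s(u)-s]+c\|u-u^G\|^2-o(1). \tag{9}$$

Next define

$$U_\kappa=\{u:\|u\|_\infty\le\kappa/N,\ \gamma_0+u\ge0,\ s(u)=s\}.$$

Let $u^+=-\min(\gamma_0,\kappa_0/N)$ entrywise, and let $u^-=(\kappa_0/N)\mathbf 1$. Since $s<v$, a large constant $\kappa_0$ gives $s(u^+)\ge s+c$ and $s(u^-)\le s-c$. For large $\kappa$, some convex combination $\bar u$ of $u^\pm$ therefore lies in $U_\kappa$ and has $\gamma_0+\bar u\ge c/N$ entrywise. In particular, $U_\kappa$ contains the points required in Lemma 1(iii).

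Clip $u^G$ at $\pm\kappa/N$, and restore $s(u)=s$ by mixing in a small amount of $u^+$ or $u^-$. This shows that

$$\limsup_{\kappa\to\infty}\ \limsup_{N\to\infty}\ \rho(U_\kappa)\le\rho_* . \tag{10}$$

Each $u\in U_\kappa$ yields a covariance $\Sigma_u$ in the model. In the learned case, take hyperparameters $\gamma_0+u$ and noise variance $s$. In the fixed case, multiply $\gamma_0+u$ by $(v_N-\sigma^2)/(v_N-s)=1+o(1)$. Either way $\operatorname{tr}\Sigma_u=Nv_N$, so (8) gives, uniformly on $U_\kappa$,

$$\Sigma_u-S=Z+Xu+o(1)\quad\text{in Frobenius norm.} \tag{11}$$

### C. Bounds on All Stationary Points

*Lemma 2:* Whp, every stationary point satisfies $cI\preceq\Sigma\preceq CI$, $\|\Sigma-v_NI\|_F\le C$, $\|\gamma\|\le C$, and $\sigma^2=s(\gamma-\gamma_0)+o(1)$.

*Proof:* Write $S=\Sigma_{\bar u}^{1/2}(I+E_1)\Sigma_{\bar u}^{1/2}$. By (11) and P3, $\Sigma_{\bar u}$ has eigenvalues in $[c,C]$, $\|E_1\|=o(1)$, and $\|E_1\|_F\le C$. Put $A=\Sigma_{\bar u}^{1/2}K\Sigma_{\bar u}^{1/2}$. Testing (3) with $\Sigma_{\bar u}$ gives

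$$\|A-I\|_F^2\le-\langle E_1,A^2-A\rangle\le\|E_1\|\,\|A-I\|_F^2+\|E_1\|_F\|A-I\|_F .$$

Thus $\|K-I/v_N\|_F\le C$, and in particular $\|K\|\le C$.

It remains to bound $\lambda=\|\Sigma\|$. Multiplying by $\Sigma$ gives $\|\Sigma-v_NI\|_F\le C\lambda$. Its trace and traceless parts, with P2, yield

$$|\sigma^2+\|\gamma\|_1/N-v_N|\le C\lambda/\sqrt N,\qquad \|\gamma\|\le C\lambda . \tag{12}$$

For every $\epsilon>0$, every $\gamma'\ge0$, and every unit $w$,

$$\sum_i\gamma_i'(\phi_i^Tw)^2\le\epsilon\|\gamma'\|+C_\epsilon\Big[\max_i\gamma_i'(\phi_i^Tw)^2+\|\gamma'\|_1/N\Big]. \tag{13}$$

To see this, sort the numbers $(\phi_i^Tw)^2$ and split them at ranks $m_0$ and $\epsilon'M$. By (7), the middle group has Euclidean norm at most $\epsilon$ if $m_0$ is large and $\epsilon'$ is small. The first group has $m_0$ members, and each member of the last is at most $C_\epsilon/N$.

Let $\gamma_j$ be the largest hyperparameter. Applying (12) and (13) to a top eigenvector of $\Sigma$ gives $\lambda\le C(1+\gamma_j)$. We may assume $\gamma_j>0$. Put $\Sigma_-=\Sigma-\gamma_j\phi_j\phi_j^T$ and $q=\phi_j^T\Sigma_-\phi_j$. A second use of (13), with $w=\phi_j$ and the coherence bound in P1, gives

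$$q\le C\epsilon\lambda+C_\epsilon[1+o(1)\lambda].$$

Stationarity in $\gamma_j$ implies $1/\lambda\le\phi_j^TK\phi_j=\phi_j^TKSK\phi_j\le C\|K\phi_j\|^2$. Also $\gamma_jK\phi_j=\phi_j-K\Sigma_-\phi_j$, and $\|K\Sigma_-\phi_j\|^2\le\|K\|q$ because $0\preceq\Sigma_-\preceq\Sigma$. Therefore

$$\lambda^2\le C(1+\gamma_j^2)\le C+C\lambda(1+q).$$

Choosing $\epsilon$ small shows that $\lambda\le C$. The other claims follow from (12). ■

### D. Proof of Theorem 1

*Part (a).* Here $\rho_*>0$. A global minimizer exists because $S\succ0$. At any stationary point, put

$$\hat u=\gamma-\gamma_0,\qquad \Delta=v_NK^{1/2}(\Sigma-S)K^{1/2},\qquad R=v_N^2Q .$$

By Lemma 2, the matrices $\Sigma-S$, $v_NK-I$, and $(v_NK)^{1/2}-I$ have bounded Frobenius norm. Since $\|AB\|_*\le\|A\|_F\|B\|_F$,

$$\|\Delta-(\Sigma-S)\|_*+\|\Delta-R\|_*\le C. \tag{14}$$

Thus the nonlinearity of the likelihood is invisible to test matrices of small spectral norm.

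*Step 1: Upper bound on the residual.* Take $U=U_\kappa$. By (3) and (11),

$$\|\Delta\|_F^2=\langle R,\Sigma-S\rangle\le\min_{u\in U}\langle R^\circ,Z+Xu\rangle+o(1).$$

Since $\|R^\circ_{>k}\|\le C/\sqrt k$, (14) gives

$$\|R^\circ_{>k}\|_F^2=\langle R^\circ_{>k},R^\circ\rangle\le\|R^\circ_{>k}\|_F\|\Delta\|_F+C/\sqrt k .$$

Apply Lemma 1(ii) to $R^\circ/C$, with $\epsilon$ arbitrarily small and $k$ arbitrarily large. We obtain

$$\|\Delta\|_F\le\rho(U)_++o(1). \tag{15}$$

By (10), it follows that $\|\Delta\|_F\le\rho_*+o(1)$.

*Step 2: Lower bound and limiting distribution.* For any $\epsilon>0$, Lemma 2 places $\hat u$ whp in

$$B=\{u:\|u\|\le C,\ \gamma_0+u\ge0,\ b[s(u)-s]\ge-\epsilon\}.$$

Truncation at a level $\kappa'\ge\kappa$ preserves $\gamma_0+u\ge0$ and moves $u$ by at most $CN/\kappa$ in $\ell_1$. It thus changes $s(u)$ by at most $C/\kappa$. It also changes the empirical distribution of $(N\gamma_{0i},N\gamma_{0i}+Nu_i)$ by at most $C/\kappa$ in the Wasserstein-1 metric.

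Lemma 1(i) and (9), with $\epsilon$ small and $\kappa$ large, give $|Z+X\hat u|_\eta\ge\rho_*-o(1)$. By (8) and (14),

$$\|\Delta\|_F\ge|\Delta|_\eta\ge|Z+X\hat u|_\eta-C\eta-o(1)\ge\rho_*-C\eta-o(1). \tag{16}$$

Now restrict $B$ to those $u$ whose empirical distribution is at distance at least $x>0$ from the law of $(\Theta,\vartheta)$. The empirical distribution for $u^G$ converges to that law. So for large $\kappa$, the truncations of such $u$ are at Euclidean distance at least $cx$ from $u^G$.

If $\hat u$ lay in this restricted set, (9) would add $cx^2$ to the right side of (16). For small $\eta$ this contradicts Step 1. The empirical distribution therefore converges. So does its mean, and Lemma 2 gives $\sigma^2\to s$.

*Step 3: Uniqueness.* Let $R'$ attain $|\Delta|_\eta$. Steps 1 and 2 imply $\|\Delta-\rho_*R'\|_F^2\le C\eta+o(1)$. As $\eta$ is arbitrary, $\|\Delta\|=o(1)$.

All stationary covariances thus lie in the convex set $\{0\prec\Sigma\prec2S\}$. There $\mathcal L$ is strictly convex in $\Sigma$, since its second derivative along $H$ is

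$$\operatorname{tr}\big[(K^{1/2}HK^{1/2})^2(2K^{1/2}SK^{1/2}-I)\big].$$

By (3), all stationary points have the same $\Sigma$, and hence the same $Q$.

By (16), $Q\ne0$. Among the matrices $\phi_i\phi_i^T$, together with $I$ in the learned case, those with a positive coefficient lie in the hyperplane $Q^\perp$. Almost surely any $N(N+1)/2$ of these matrices are linearly independent. The ones in $Q^\perp$ are therefore independent, and the coefficients are unique.

*Step 4: Exact collapse.* Suppose that $\sigma^2$ is learned, $b>0$, and $\hat\sigma^2>0$. Then $\operatorname{tr}Q=0$, so (3) also holds for matrices $\Sigma'$ with a negative noise coefficient. Hence (15) holds for

$$U=\{u:\|u\|_\infty\le\kappa/N,\ \gamma_0+u\ge0\}.$$

Add $x/N$ to each entry of $u^G$ at which $\gamma_0+u^G>0$. By the gradient formula in Section IV-B, this changes $\Psi$ by $-bx\delta/(2t)+O(x^2)+o(1)$. Taking $x$ small and $\kappa$ large gives $\rho(U)\le\rho_*-c$. Then (15) contradicts (16).

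*Part (b).* Here $\rho_*<0$ and $\alpha>1/2$. By (10) and Lemma 1(iii), for large $\kappa$ the set $Z+XU_\kappa$ whp contains a ball of radius $c$ about zero.

In the learned case choose $\sigma^2=s$. In either case put $r=(\operatorname{tr}S/N-\sigma^2)/(v_N-s)=1+o(1)$. For $u\in U_\kappa$, the choice $\gamma=r(\gamma_0+u)$ matches the trace of $S$. It matches all of $S$ when

$$Z+Xu=Z+S^\circ/r-X\gamma_0 .$$

The right side is $o(1)$ by (8). So there is a solution, and even one of the form $u=(1-x)u'+x\bar u$ with $u'\in U_\kappa$ and $x>0$ small.

All entries of this $\gamma$ are positive. The bounded polyhedron $\{\Sigma=S\}$ thus has dimension at least $M-N(N+1)/2$. Its points have $Q=0$ and are stationary. Conversely, testing (3) with $\Sigma'=S$ gives $\|K^{1/2}(\Sigma-S)K^{1/2}\|_F^2\le0$. ■

### E. Proof of Theorem 2

Scale so that $\sigma_0^2=1$. Put $r=M/N$ and $\omega=M\log N/L\le N/\log^6N$. It suffices to consider stationary points with $\sigma^2\ge\epsilon$. These have $\|K\|\le1/\epsilon$ and $\operatorname{tr}Q=0$. Constants below may depend on $\epsilon$. By P1, $\Sigma_0-I$ has bounded norm, and its rank is at most $\omega$.

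*Step 1: A uniform deviation bound.* Let $B=K\Sigma_0^{1/2}$. Consider the matrices

$$A=\Sigma_0^{1/2}(K^2-K)\Sigma_0^{1/2}\qquad\text{and}\qquad A=B^T(Xu)B-Xu,$$

over all $\gamma\ge0$, $\sigma^2\ge\epsilon$, and $u\in[0,1]^M$. We claim that whp all of them satisfy

$$|\langle E,A\rangle|\le C\big(\sqrt\omega\,\|A\|_F+\omega\|A\|+\omega\big). \tag{17}$$

Comparing an entry of $K$ with a given number amounts to finding the sign of a polynomial of degree at most $N$ in $(\gamma,\sigma^2)$. By Warren's theorem [23], $m\ge n$ polynomials of degree at most $d$ in $n$ variables have at most $(Cdm/n)^n$ sign patterns. Compare all entries with a grid of polynomially small spacing, and discretize $u$ likewise. Given $\Phi$, both families then have $N^{-10}$-nets of size $e^{CM\log N}$. Bernstein's inequality for Gaussian quadratic forms and a union bound prove (17).

*Step 2: Linearization.* Testing (3) with $\Sigma'=I$ gives $\|K-I\|_F^2\le-\langle S-I,K^2-K\rangle$. By (17), $\|K-I\|_F^2\le C\omega$. In particular $\sigma^2\le2$.

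Let $J=\{i:\phi_i^TK\phi_i<1/2\}$. For $J'\subset J$ with $|J'|\le N/\log N$, P1 gives

$$|J'|/2\le\langle I-K,\Phi_{J'}\Phi_{J'}^T\rangle\le C\sqrt{\omega|J'|}.$$

Hence $|J|\le C\omega$.

Let $\gamma'$ be $\gamma$ with its entries in $J$ set to zero. Let $\Sigma_1$ be the resulting covariance and $K_1$ its inverse. The numbers $\gamma_i\phi_i^TK\phi_i$ are at most 1 and sum to at most $N$. So $\|\gamma'\|_\infty\le2$ and $\|\gamma'\|_1\le2N$, and (7) gives $\|\Sigma_1\|\le C\log N$.

The matrix $K_1-K$ has bounded norm and rank at most $|J|$. We also have the identity $I-K_1=\Sigma_1-I-\Sigma_1(K_1-I)^2$. Together these show that $I-K$ and $K-K\Sigma_0K$ both differ from $\Sigma_1-I$ by $O(\omega\log N)$ in nuclear norm. Since $\operatorname{tr}(I-K)=o(N)$,

$$\sigma^2+\|\gamma'\|_1/N=1+o(1). \tag{18}$$

*Step 3: A test matrix.* Fix a small $x>0$. With $\chi$ as in Theorem 3, set $u_i=\chi(\sqrt L\langle X_i,E\rangle/x)$ and $V=Xu$. Given $E$, the summands of $V$ are independent. We claim that whp

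$$\langle V,E\rangle\ge\frac M{\sqrt L}\Big(\frac1{\sqrt\pi}-2x\Big),\qquad \|V\|\le C_x\sqrt r\log N,\qquad \max_j\langle V,X_j\rangle\le1+o(1). \tag{19}$$

By P4, $\|E^\circ\|/\|E^\circ\|_F\to0$. So $\sqrt L\langle X_i,E\rangle$ is asymptotically $\mathcal N(0,2)$ given $E$, with bounded variance. The first bound follows from the law of large numbers.

Let $\bar V=\mathrm E[V\mid E]$. This traceless matrix is diagonal in an eigenbasis of $E$. For a uniform unit vector $w$ written in that basis, integration by parts along rotations of the $(a,b)$ plane gives

$$\mathrm E\big[f(w^TEw)(w_a^2-w_b^2)\big]=2(E_{aa}-E_{bb})\,\mathrm E\big[f'(w^TEw)w_a^2w_b^2\big].$$

Thus $\|\bar V\|\le4M\sqrt L\|E\|/(xN^2)\le C_x\sqrt r$. The matrix Bernstein inequality now gives the second bound.

For the third, the term $i=j$ contributes at most 1. Given $E$ and $\phi_j$, the other terms are independent and subexponential at scale $1/N$. Their sum is within $C\sqrt{M\log N}/N$ of its mean, simultaneously for all $j$. Also $\|\bar V\|_F\le\sqrt2\,r$, because $\mathrm E\langle X_i,A\rangle^2\le2\|A\|_F^2/N^2$ for fixed $A$. So whp these means are at most $CM\log N/N^2=o(1)$.

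*Step 4: Conclusion.* Since $u\ge0$ and $\operatorname{tr}Q=0$, stationarity gives $\langle Q,V\rangle\ge0$. That is,

$$\langle V,E\rangle\le\langle V,K-K\Sigma_0K\rangle-\langle E,B^TVB-V\rangle .$$

Now use Step 2, (17), (19), and $\|B-I\|_F\le C\sqrt\omega$. The right side is at most

$$\langle V,X\gamma'\rangle+C(1+\|V\|)\,\omega\log N\le(1+o(1))\|\gamma'\|_1+o(M/\sqrt L),$$

where the last step uses $L\ge r\log^7N$. By (18) and (19),

$$1-\sigma^2+o(1)\ge\frac r{\sqrt L}\Big(\frac1{\sqrt\pi}-3x\Big).$$

If such a stationary point exists, $r/\sqrt L$ is therefore bounded by an absolute constant. Taking $x$ small proves the theorem. ■

### F. Proof of Proposition 1

We have $\tilde\sigma^2=[\operatorname{tr}S-\langle X\mathbf 1,S\rangle]_+/N$ and $\|X\mathbf 1\|_F\le CN$. By (8),

$$\langle X\mathbf 1,S\rangle=(1-1/N)\mathbf 1^T\gamma_0+\sum_{i\ne j}\gamma_{0j}\langle X_i,X_j\rangle-\langle X\mathbf 1,Z\rangle+o(N).$$

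The variables $\langle X_i,X_j\rangle$ for distinct unordered pairs are centered and uncorrelated, with variance $O(N^{-2})$. The second and third terms thus have mean zero and bounded variance. Finally, $\operatorname{tr}S/N=\sigma_0^2+\mathbf 1^T\gamma_0/N+o(1)$. ■

## V. Conclusion

For spherical dictionaries and Gaussian sources in regime (4), the nonconvex M-SBL problem reduces to the scalar system (5). That system determines whether the solution is unique and, when it is, how the hyperparameters are distributed and how much noise they absorb. The failure reported in [1] can occur in a fully identifiable model, where it comes from constraining many small variances to be nonnegative.

Some cases remain open. Theorem 1 omits the boundary $\delta=1$. Theorem 2 is only an upper bound, and a polylogarithmic range of $L$ separates it from Theorem 3. Structured dictionaries are not treated, and correlated sources are covered only by Theorem 3.

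## Appendix: Proof of Lemma 1

Write $\phi_i=g_i/\|g_i\|$ with $g_i$ standard Gaussian. Put $d_i=\|g_i\|^2/N$ and

$$Y_i=(g_ig_i^T-I)/N=d_iX_i+(d_i-1)I/N .$$

Whp $\max_i|d_i-1|=o(1)$ and $\sum_i(d_i-1)^2\le CN$. By P2, the event $\mathcal G=\{\|Yu\|_F\le C_0\|u\|\text{ for all }u\}$ therefore holds whp for some constant $C_0$. Also $\|Yu-Xu\|$ and $\|(Yu)^\circ-Xu\|_F$ are $o(1)\|u\|$, uniformly in $u$. So we may work with $Y$.

Let $\tilde Y_i$ be independent centered Gaussian symmetric matrices with the same covariance as $Y_i$, namely $\operatorname{Var}\langle\tilde Y_i,R\rangle=2\|R\|_F^2/N^2$.

### A. Gaussian Replacement

Let $U\subset[-\kappa/N,\kappa/N]^M$, and let $\mathcal R$ be a set of symmetric matrices with $\|R\|_F\le1$ and $\|R\|\le\eta$. Let $f$ be $C$-Lipschitz. Let $F(Y)$ be either $\inf_U\sup_{\mathcal R}$ or $\sup_{\mathcal R}\inf_U$ of $\langle R,Yu\rangle+f(u,R)$.

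We claim that, given $\kappa,C,\epsilon$, there are $\eta,c>0$ such that for large $N$,

$$\operatorname{Prob}\big(\mathcal G\cap\{|F(Y)-\mathrm EF(\tilde Y)|>\epsilon\}\big)\le2e^{-cN^2}. \tag{20}$$

*Discretization and clipping.* Replace $U$ and $\mathcal R$ by fine nets of size $e^{C'N^2}$. Write $\langle R,Yu\rangle=N^{-2}\sum_i(Nu_i)\zeta_i(R)$, where $\zeta_i(R)=N\langle Y_i,R\rangle$. Replace $\zeta_i$ by its clipped version $\bar\zeta_i\in[-\Lambda,\Lambda]$. On $\mathcal G$, clipping costs at most

$$\frac{\kappa}{\Lambda N^2}\sum_i\zeta_i(R)^2\le\frac{\kappa C_0^2}{\Lambda}.$$

The same estimates hold in expectation for $\tilde Y$. Call the modified objective $\mathcal H(u,R)$. Changing one $g_i$ changes it by at most $2\kappa\Lambda/N^2$. McDiarmid's inequality thus gives the required concentration, and it remains to compare means.

*Comparison of means.* We treat $\inf\sup$, the other order being symmetric. The value is within $O(C'/q)$ of

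$$-\frac1{qN^2}\log\sum_u\Big(\sum_Re^{qN^2\mathcal H(u,R)}\Big)^{-1}.$$

Fix $q$ large, and replace $Y_i$ by $\tilde Y_i$ one index at a time. The dependence on index $i$ is through the term

$$-\frac1{qN^2}\log\ \operatorname*{Av}_u\Big[\Big(\operatorname*{Av}_{R\mid u}e^{qNu_i\bar\zeta_i(R)}\Big)^{-1}\Big],$$

where the averaging weights do not involve that index.

Both averages lie in $[e^{-q\kappa\Lambda},e^{q\kappa\Lambda}]$, so $1/x$ and $\log x$ can be approximated uniformly by polynomials. To any fixed accuracy, the logarithm becomes an average of bounded Lipschitz functions of $(\zeta_i(R_1),\dots,\zeta_i(R_m))$. Here $m$ and the bounds depend on neither $N$ nor $\eta$.

For a fixed linear combination $A$ of the $R_j$, diagonalization gives

$$\log\mathrm E\,e^{\mathrm i(g^TAg-\operatorname{tr}A)}=-\|A\|_F^2+O(\|A\|\,\|A\|_F^2).$$

By tightness and Lévy's theorem, the law of that vector approaches its Gaussian counterpart as $\eta\to0$, uniformly in $N$ and the $R_j$. Each replacement therefore changes the mean by at most $\epsilon'/N^2$, with $\epsilon'$ as small as desired. Summing over $M=O(N^2)$ indices proves (20).

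The event $\mathcal G$ entered only in deterministic estimates. So (20) may also be used conditionally, when $f$ depends on variables independent of the $\zeta_i(R)$ that actually occur.

*Gordon's inequality.* Let $H$ be distributed as $\tilde Y_1$ and independent of $h$. Put

$$\mathcal A(u,R)=\|u\|\langle H,R\rangle-\|R\|_F\,h^Tu+f(u,R).$$

Gordon's inequality [10], [11] gives $\mathrm EF(\tilde Y)\ge\mathrm E\inf_U\sup_{\mathcal R}\mathcal A-o(1)$ for the first order. For the second it gives $\mathrm EF(\tilde Y)\le\mathrm E\sup_{\mathcal R}\inf_U\mathcal A+o(1)$. The $o(1)$ accounts for the extra scalar Gaussian in that inequality, whose variance is $2/N^2$. Note that $\|H\|_F\to1$ and $\|H\|\to0$.

### B. Part (i)

We choose constant levels $\kappa=\kappa_1<\dots<\kappa_{m+1}$, with $m=\lceil C^2/\epsilon^2\rceil$. For each $u\in B$, the entries with magnitude in some band $(\kappa_j/N,\kappa_{j+1}/N]$ have Euclidean norm at most $\epsilon$. Up to that error, $u=u^{[\kappa_j]}+y$. Here $y$ is supported on a set $J$ with $|J|\le C^2N^2/\kappa_{j+1}^2$, and $u^{[\kappa_j]}$ vanishes on $J$.

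Fix $j$, $J$, and a point $y$ in an $\epsilon$-net of the radius-$C$ ball of $\mathbb R^J$. Condition on $(g_i)_{i\in J}$. Apply (20) with $f=\langle R,Z+Yy\rangle$ and

$$U=\{u\in B':\|u\|_\infty\le\kappa_j/N,\ u_J=0\}.$$

For $\mathcal R$ take the unit matrices of $\mathbb S$ with spectral norm at most a sufficiently small $\eta_j\le\eta$.

In $\mathcal A$, choose $R$ proportional to $Z+\|u\|H^\circ$, which is admissible whp. This gives

$$\mathrm EF(\tilde Y)\ge\rho(B')-|\langle Z,Yy\rangle|/z-o(1).$$

Whp $\sum_i\langle Y_i,Z\rangle^4\le C/N^2$. Hölder's inequality then gives $|\langle Z,Yy\rangle|\le C/\sqrt{\kappa_{j+1}}$ for all $J$ and $y$.

The exponent $c$ in (20) depends on $\kappa_j$ but not on $\kappa_{j+1}$. Choose $\kappa_{j+1}$ so large that the last bound is below $\epsilon$ and there are at most $e^{cN^2/2}$ pairs $(J,y)$. A union bound proves (i), after rescaling $\epsilon$.

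### C. Part (ii)

Let $u^*(h)$ be a measurable minimizer of $\Psi$ on $U$. Fix a rank-$k$ projection $P$ and a symmetric $A=PAP$ with $\|A\|_F\le1$. Condition on all $Pg_i$, which fixes $\xi_i=\langle Y_i,A\rangle$.

Let $\mathcal R$ consist of the symmetric $R$ with $PR=0$, $\|R\|_F\le1$, and $\|R\|\le k^{-1/2}$. The associated $\zeta_i(R)$ are independent of the conditioning. For large $k$, apply (20) in the order $\sup\inf$, with

$$f(u,R)=\langle R,Z\rangle+\xi^Tu-\rho(U)\|R\|_F .$$

Choosing $u=u^*(h)$ in $\mathcal A$ gives

$$\mathrm EF(\tilde Y)\le\mathrm E\big[\Psi(u^*)-\rho(U)\big]_++\langle A,Y\mathrm Eu^*\rangle+o(1).$$

The first term vanishes by Gaussian concentration. The vector $\mathrm Eu^*$ is deterministic, so by P3 the second is at most $\sqrt k\,\|Y\mathrm Eu^*\|=o(1)$. Likewise $|\langle A,Z\rangle|\le\sqrt k\,\|Z\|=o(1)$. Both bounds are uniform in $P$ and $A$.

Take a union bound over a fine net of pairs $(P,A)$. Its size is $e^{O(kN)}$, which is negligible in (20). Whp, for all these pairs and all $R'\in\mathcal R$,

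$$\min_{u\in U}\langle A+R',Z+Yu\rangle\le\rho(U)\|R'\|_F+2\epsilon .$$

Given $R\in\mathbb S$ with $\|R\|_F\le1$, choose $P$ near its leading rank-$k$ spectral projection and $A$ near $R-R_{>k}$. Take $R'=(I-P)R_{>k}(I-P)$. Both sides are Lipschitz on $\mathcal G$, and (ii) follows.

### D. Part (iii)

By convexity, it suffices to show that $\min_U\langle R,Z+Xu\rangle\le-c$ for all unit $R\in\mathbb S$.

There is a constant $c_1>0$, independent of $k$, such that whp every symmetric $A$ of rank at most $k$ satisfies

$$\frac1N\sum_j|\langle Y_{2j-1}-Y_{2j},A\rangle|\ge c_1\|A\|_F . \tag{21}$$

Indeed, for fixed unit $A$, the variables $N\langle Y_{2j-1}-Y_{2j},A\rangle$ are independent, with variance 4 and bounded fourth moment. The Paley–Zygmund and Hoeffding inequalities give such a bound with failure probability $e^{-cN^2}$. A net of size $e^{O(kN)}$ extends it to all $A$ on $\mathcal G$.

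Suppose first that $\|R_{>k}\|_F\le x$. Choose the signs in the hypothesis to minimize $\langle R,Xu\rangle$. Then (21), applied to $R-R_{>k}$, and P3 give

$$\min_{u\in U}\langle R,Z+Xu\rangle\le-ac_1+Cx+o(1).$$

Fix $x$, independently of $k$, so that $Cx\le ac_1/2$.

If instead $\|R_{>k}\|_F>x$, use part (ii). We have $\rho(U)\le-c_2$ for some $c_2>0$ and all large $N$. With $\epsilon=c_2x/2$ and $k$ large, the minimum is at most $-c_2x/2$. ■
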